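\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\intr}{\mathit{int}}
\newcommand{\Int}{\mathit{Int}}
\newcommand{\M}{\hat K}
\newcommand{\Dia}{\Diamond}
\newcommand{\bd}{\blacklozenge}
\newcommand{\ann}{\rightsquigarrow}
\newcommand{\free}{\mathit{free}}
\newcommand{\Sf}{\mathsf{S4}}
\newcommand{\Sm}{\mathsf{S4.1.2}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\N}{\mathbb N}

\title{The laws of arbitrary announcement on topological spaces}
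\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the modal logic of the arbitrary announcement modality of van Ditmarsch, Knight and \"Ozg\"un, for at least two agents and infinitely many propositional variables. Topological effort, and arbitrary announcement on $S5$ Kripke models, satisfy the Church--Rosser and McKinsey axioms. We show that topological arbitrary announcement satisfies neither, and that its modal logic is exactly $\Sf$. This follows from a dichotomy for all topological spaces. If some nowhere dense set meets infinitely many pairwise disjoint open sets, as happens in the real line, the logic of announcement on the space is $\Sf$. On every other space both axioms hold.
\end{abstract}

\section{Introduction}

In \cite{mp}, Moss and Parikh model the growth of knowledge by an \emph{effort} modality $\Box$, which ranges over the ways of shrinking an observation around the actual state. On topological spaces this modality obeys the laws of $\Sf$ and two more \cite{georgatos,dmp}:
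\[
\text{(CR)}\quad \Dia\Box\phi\to\Box\Dia\phi, \qquad\qquad
\text{(M)}\quad \Box\Dia\phi\to\Dia\Box\phi .
\]
The McKinsey axiom (M) says that the truth value of any formula can be settled for good. The Church--Rosser axiom (CR) says that it cannot be settled in two different ways. The resulting modal logic is called $\Sm$.

In \cite{apal}, Balbiani et al.\ read $\Box\phi$ as `$\phi$ holds after every public announcement'. On multi-agent $S5$ Kripke models this modality also obeys (CR) and (M); see \cite[Section 3.2]{tba}. Building on Bjorndahl's semantics \cite{bjorndahl}, van Ditmarsch, Knight and \"Ozg\"un interpret arbitrary announcements on topological spaces, first for one agent \cite{eumas} and then for several \cite{dko}, and propose them as a form of effort. For one agent the proposal is exact: Baltag, \"Ozg\"un and Vargas Sandoval \cite{bov} prove that the two modalities coincide.

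We ask which laws of effort remain true of announcement in the multi-agent logic $APAL_{\intr}$ of \cite{dko}. This logic generalizes both multi-agent Kripke semantics and single-agent topological semantics, so one would expect (CR) and (M) to hold. We show that \emph{no law beyond $\Sf$ holds}, and we find exactly the spaces on which this happens. Call a space \emph{tame} if no nowhere dense set meets infinitely many pairwise disjoint open sets. With at least two agents and infinitely many variables, announcement obeys $\Sm$ on every tame space, and exactly $\Sf$ on every other space. For infinite regular Hausdorff spaces the exact logics are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & effort & announcement\\ \hline
finitely many non-isolated points & $\Sm$ & $\Sm$\\
infinitely many non-isolated points & $\Sm$ & $\Sf$
\end{tabular}
\end{center}

The reason is that an announcement can destroy the means of telling states apart. A family of states that could have been excluded may then become impossible to exclude. On Kripke models one can hide this from any given formula by announcing the values of its variables. At a boundary point that announcement is not available. The main work of the paper is to turn such irreversible choices into arbitrary finite branching patterns, in a way that no announcement can disrupt.

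In Section \ref{sec.logic} we recall the logic, define its laws, and refute (CR) and (M) on the real line. In Section \ref{sec.ax} we state the classification and prove soundness. In Section \ref{sec.comp} we prove completeness, first for $\Sm$ and then, by a different construction, for $\Sf$. Section \ref{sec.other} discusses related work, and Section \ref{sec.concl} lists open questions.

\section{The logic $APAL_{\intr}$ and its laws}\label{sec.logic}

Throughout, $\mathit{Prop}$ is a countably infinite set of variables, and $\cA$ is a finite set of agents with two distinct members $a$ and $b$.

\subsection{Syntax and semantics}

\begin{definition}[\cite{dko}]
The formulas of $APAL_{\intr}$ are given by
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid\intr(\phi)\mid[\phi]\phi\mid\Box\phi
\qquad(p\in\mathit{Prop},\ i\in\cA).
\]
The duals of $K_i$ and $\Box$ are $\M_i$ and $\Dia$. We call a formula \emph{topological} if its only modality is $\intr$.
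\end{definition}

A \emph{neighbourhood function} $\theta$ on a space $X$ consists of an open set $Dom(\theta)$ and, for each agent $i$, a partition of $Dom(\theta)$ into open sets, the \emph{$i$-cells}. The $i$-cell of $x$ is $\theta(x)(i)$. A \emph{topo-model} on $X$ consists of a valuation $V$ and a set of neighbourhood functions closed under restriction to open sets. Truth at $(x,\theta)$ involves only $\theta$ and its restrictions. We therefore fix $\theta$, call the open subsets $U$ of $Dom(\theta)$ \emph{domains}, and write $(x,U)$ for $(x,\theta|_U)$.

\begin{definition}[\cite{dko}]
Let $x\in U$ and $\br\phi^U=\{y\in U\mid(y,U)\models\phi\}$. Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lll}
(x,U)\models K_i\phi&\text{iff}&\theta(x)(i)\cap U\subseteq\br\phi^U\\
(x,U)\models\intr(\phi)&\text{iff}&x\in\Int\br\phi^U\\
(x,U)\models[\psi]\phi&\text{iff}&x\in\Int\br\psi^U\text{ implies }(x,\Int\br\psi^U)\models\phi\\
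(x,U)\models\Box\phi&\text{iff}&(x,U)\models[\psi]\phi\text{ for all $\Box$-free }\psi.
\end{array}
\]
\end{definition}

Write $U\ann U'$ if $U'=\Int\br\psi^U$ for some $\Box$-free $\psi$. We then say that $U'$ is obtained by \emph{announcing} $\psi$. Thus $\Box$ ranges over the $U'$ with $U\ann U'\ni x$. We use two facts from \cite{dko}. First, $\ann$ is reflexive and transitive, since announcing $\psi$ and then $\chi$ amounts to announcing $\neg[\psi]\neg\intr(\chi)$. Second, by the reduction axioms, every $\Box$-free formula is equivalent to a $\Box$-free formula without announcement operators.

On the \emph{effort reading} of the language, $\Box$ ranges instead over all open $U'$ with $x\in U'\subseteq U$. The announcement reading is meant unless we say otherwise.

\subsection{Laws}

\begin{definition}
A \emph{schema} is a formula built from variables with Boolean connectives and $\Box$. Its \emph{instances} result from substituting arbitrary $APAL_{\intr}$ formulas for the variables. A schema is a \emph{law of announcement on $X$} if all its instances are valid in all topo-models on $X$. The set of these laws is $\Lambda(X)$. The set $\Lambda^e(X)$ of \emph{laws of effort} is defined in the same way, with the effort reading throughout.
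\end{definition}

Both sets are normal modal logics. They contain $\Sf$, because $\ann$ and $\supseteq$ are preorders.

\subsection{Background}

The logic $\Sf$ is complete for finite rooted preorders. The logic $\Sm$ is complete for finite rooted preorders that have a greatest cluster consisting of a single point \cite{cz,bh}. Recall that a \emph{p-morphism} $\pi$ of preorders is a monotone map such that every point above $\pi(w)$ is the image of a point above $w$. Such maps preserve truth when valuations are pulled back.

For $k\geq2$, let $k^{\leq k}$ be the set of sequences over $\{1,\dots,k\}$ of length at most $k$, ordered by the prefix relation $\sqsubseteq$. The sequences of length $k$ are its \emph{leaves}. Let $F_k=k^{\leq k}\times\{1,\dots,k\}$, with $(\nu,j)\leq(\nu',j')$ iff $\nu\sqsubseteq\nu'$. Let $F_k^+$ be $F_k$ with a new greatest point $\infty$. The following is standard.

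\begin{lemma}\label{frames}
If a schema is not in $\Sf$, then for some $k\ge2$ it is refutable at each point of the root cluster of $F_k$. The same holds for $\Sm$ and $F_k^+$.
\end{lemma}

\begin{proof}
Take a preorder with at most $k$ points that refutes the schema at its root. Assign the root cluster to the empty sequence. If $\nu$ has a non-maximal cluster $C$, distribute all clusters strictly above $C$ over the $k$ children of $\nu$, with repetitions. If $C$ is maximal, give $C$ to all the children. Every leaf receives a maximal cluster. Mapping each $\{\nu\}\times\{1,\dots,k\}$ onto the cluster of $\nu$ gives a p-morphism, and any chosen point of the root cluster can be sent to the root. For $\Sm$, also send $\infty$ to the greatest point.
\end{proof}

\subsection{Example}\label{example}

Let $X=\mathbb R$ and $Dom(\theta)=(-1,\infty)\setminus\mathbb Z$. Agent $b$ has the cells $(-1,0)\cup(0,1)$ and $(k,k+1)$ for $k\geq1$. Every other agent has a single cell. Let $p$ be true at the points $k+\frac12$ for $k\geq0$, let $q_k$ be true only at $k+\frac12$ for $k\geq1$, and let $e$ be true on $(-1,0)$. Other variables are false. Put $x=\frac12$ and $\chi=K_a\M_bp$.

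Announcing $\M_be$ leaves only the $b$-cell of $x$, and then $\Box\chi$ holds at $x$.

Announcing $\neg e$ instead leaves $U=\bigcup_{k\geq0}(k,k+1)$. Suppose that a further announcement $\psi$ leads to $U'\ni x$, and choose $k\geq1$ such that $q_k$ does not occur in $\psi$. Exchanging $(0,1)$ and $(k,k+1)$ by translation is a symmetry of $U$ that respects the variables of $\psi$. Hence $k+\frac12\in U'$. Now announcing $\neg q_k$ leaves a non-empty $b$-cell without a $p$-point, and makes $\chi$ false. Announcing $\M_bp$ makes $\chi$ true. So
\[
(x,U)\models\Box\Dia\chi\wedge\neg\Dia\Box\chi,
\]
which refutes (M). At $(x,Dom(\theta))$ the two initial announcements give $\Dia\Box\Box\chi\wedge\neg\Box\Dia\Box\chi$, which refutes (CR).

\section{Axiomatization}\label{sec.ax}

\begin{definition}
A space is \emph{wide} if it has infinitely many pairwise disjoint non-empty open sets. It is \emph{tame} if no nowhere dense set meets every member of an infinite family of pairwise disjoint open sets.
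\end{definition}

\begin{theorem}\label{main}
Assume at least two agents and infinitely many variables. Let $X$ be any topological space.
\begin{enumerate}
\item If $X$ is not tame, then $\Lambda(X)=\Sf$.
\item If $X$ is tame, then $\Lambda(X)\supseteq\Sm$, with equality if $X$ is wide.
\item $\Lambda^e(X)\supseteq\Sm$, with equality if $X$ is wide.
\end{enumerate}
In particular, the laws of announcement over the class of all topo-models are exactly the theorems of $\Sf$.
\end{theorem}

\begin{corollary}\label{regular}
Under the same assumptions, let $X$ be an infinite regular Hausdorff space. Then $\Lambda^e(X)=\Sm$. Moreover, $\Lambda(X)=\Sm$ if $X$ has finitely many non-isolated points, and $\Lambda(X)=\Sf$ otherwise.
\end{corollary}

\begin{proof}
Every infinite $S\subseteq X$ contains points $x_0,x_1,\dots$ with pairwise disjoint open neighbourhoods $O_0,O_1,\dots$. Indeed, two points of $S$ have open neighbourhoods with disjoint closures, and one of these closures misses infinitely many points of $S$. Keep that point and its neighbourhood, and repeat in the complement of the closure. So $X$ is wide.

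If $X$ has infinitely many non-isolated points, choose the $x_n$ among them. The closure of $Z=\{x_n\mid n\in\N\}$ meets $O_n$ only in $x_n$, so $Z$ is nowhere dense and $X$ is not tame. Otherwise $X$ is tame, since a nowhere dense set contains no isolated point.
\end{proof}

In the rest of this section we prove the inclusions in items 2 and 3. Fix a topo-model and $\theta$. Let $\models_0$ denote truth when every agent is given the single cell $Dom(\theta)$. This is in effect the single-agent semantics, and the next lemma is a version of known results about it \cite{georgatos,eumas,bov}. Note that a topological formula defines a subset of $X$ independently of the domain.

\begin{lemma}\label{single}
Let $\phi$ be a formula, on either reading.
\begin{enumerate}
\item There is a finite partition $\cP$ of $X$ into sets defined by topological formulas such that whether $(x,U)\models_0\phi$ depends only on the block of $x$ and on the set $\cP(U)$ of blocks that meet $U$.
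\item Each $x\in Dom(\theta)$ has an open neighbourhood $O$, defined by a topological formula, such that $(x,U)\models_0\phi$ has the same truth value for all domains with $x\in U\subseteq O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use induction on $\phi$. The property passes to finer partitions, so variables, Boolean connectives and $K_i$ are immediate. In the other cases, let $\cP$ work for the immediate subformulas. For $S\subseteq\cP$ put $O_S=\Int(\bigcup S)$. Let $\cP'$ be the partition generated by $\cP$ and all the $O_S$. Then $\cP'(U)$ determines $\cP(U)$ and each $\cP(U\cap O_S)$.

For an immediate subformula $\psi$ we have $\Int\br\psi^U=U\cap O_S$, where $S$ depends only on $\cP(U)$. So $\cP'$ works for $\intr(\psi)$ and for $[\psi]\chi$.

For $\Box\psi$, let $x\in U'\subseteq U$ with $U'$ open, and put $S=\cP(U')$. Then $U'\subseteq U\cap O_S$ and $\cP(U\cap O_S)=S$. Also $U\ann U\cap O_S$. So on either reading, $\Box\psi$ holds at $(x,U)$ iff $\psi$ holds at $(x,U\cap O_S)$ for all $S$ with $x\in O_S$. Again $\cP'$ works.

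(2) Let $S$ be the set of blocks whose closure contains $x$, and put $O=O_S$. Since $\cP$ is finite, $x\in O$. If $x\in U\subseteq O$, then $\cP(U)=S$.
\end{proof}

Say that $\phi$ \emph{stabilizes at $x$} if there is a truth value $v$ with the following property: for every domain $U\ni x$ there is $U'$ with $U\ann U'\ni x$ such that $\phi$ has value $v$ at $(x,U'')$ whenever $U'\ann U''\ni x$. On the effort reading, replace $\ann$ by $\supseteq$. In this case both $\Box\Dia\phi$ and $\Dia\Box\phi$ have value $v$ at every $(x,U)$, so (CR) and (M) hold for $\phi$ at $x$.

\begin{proposition}\label{effort}
$\Sm\subseteq\Lambda^e(X)$ for every space $X$.
\end{proposition}

\begin{proof}
Given $\phi$ and $x$, take $O$ from Lemma \ref{single}.2. Shrink $U$ to $U\cap O\cap\bigcap_{i\in\cA}\theta(x)(i)$. On the open subsets of this set, $\models$ and $\models_0$ agree. So $\phi$ stabilizes at $x$.
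\end{proof}

For announcements this argument fails, because the cells of $x$ need not be definable. We treat generic points and the remaining points separately.

\begin{lemma}\label{generic}
In any topo-model, for every formula $\phi$ there is a dense open set $D$, defined by a topological formula, such that $\phi$ stabilizes at every point of $D\cap Dom(\theta)$.
\end{lemma}

\begin{proof}
An \emph{atom} is a conjunction of literals that decides each variable of $\phi$. For a set $T$ of atoms, let $D_T$ be the set defined by $\intr(\bigvee T\wedge\bigwedge_{\alpha\in T}\neg\intr(\neg\alpha))$. Every non-empty open subset of $D_T$ realizes exactly the atoms in $T$. Put $D=\bigcup_TD_T$. Every non-empty open set has a non-empty open subset that realizes a minimal set $T$ of atoms, and this subset lies in $D_T$. So $D$ is dense.

Fix $T$ and consider domains $U\subseteq D_T$. By induction, the truth of each subformula $\psi$ of $\phi$ at $(y,U)$ depends only on the atom of $y$. Indeed, if $\psi$ holds at all atoms in $T$, then $K_i\psi$ and $\intr(\psi)$ hold everywhere and $[\psi]\chi$ is equivalent to $\chi$. Otherwise $K_i\psi$ and $\intr(\psi)$ hold nowhere and $[\psi]\chi$ holds everywhere. Finally, $\Box\psi$ is equivalent to $\psi$. Since $U\ann U\cap D_T$ for every domain $U$, the lemma follows.
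\end{proof}

\begin{proposition}\label{tame}
$\Sm\subseteq\Lambda(X)$ for every tame space $X$.
\end{proposition}

\begin{proof}
Call a domain $U$ \emph{uniform} if, for each agent $i$ and each $\Box$-free $\psi$, the formula $K_i\psi$ has the same truth value at all points of $U$. It then holds iff $\br\psi^U=U$. If $U$ is uniform and $U'=\Int\br\chi^U$ with $\chi$ $\Box$-free, then $U'$ is uniform. This is because, for $y\in U'$, we have $(y,U')\models K_i\psi$ iff $(y,U)\models K_i[\chi]\psi$.

We claim that $\models$ and $\models_0$ agree on uniform domains. For $\Box$-free formulas this is an immediate induction. Hence a uniform domain has the same $\ann$-successors in both semantics. Now repeat the induction for all formulas. The case of $\Box$ follows from the agreement of successors. In the cases $K_i\psi$ and $[\psi]\chi$, the induction hypothesis and Lemma \ref{single}.1 show that $\br\psi^U$ is also the extension in $U$ of a topological formula, so uniformity applies as before. This proves the claim.

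Fix $\phi$ and $x$, and take $D$ from Lemma \ref{generic}. To show that $\phi$ stabilizes at $x$, we may assume $x\notin D$. Let $\zeta$ be a topological formula defining the nowhere dense set $X\setminus D$. By tameness, only finitely many cells meet this set. Given $U\ni x$, announce $\bigwedge_{i\in\cA}\M_i\zeta$. The resulting domain contains $x$ and meets only finitely many cells.

Among the domains $U_1$ with $U\ann U_1\ni x$, choose one that minimizes the number of pairs $(i,C)$ such that $C$ is an $i$-cell meeting $U_1$. This number is finite. Then $U_1$ is uniform: otherwise announcing some $K_i\psi$ or $\neg K_i\psi$ true at $x$ would remove an $i$-cell. Take $O$ from Lemma \ref{single}.2 and put $U'=U_1\cap O$. Then $U\ann U'\ni x$, and all $\ann$-successors of $U'$ are uniform subsets of $O$. On those containing $x$, the value of $\phi$ at $x$ is the one given by Lemma \ref{single}.2, which does not depend on $U$.
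\end{proof}

\section{Completeness}\label{sec.comp}

We refute the non-theorems of $\Sm$ and of $\Sf$ in countable models, and then transfer these models to the given space. The first lemma is the labelling method of \cite{hl}.

\begin{definition}
Let $x$ be a point of a topo-model, $U_0=Dom(\theta)$ and $\cU=\{U\mid U_0\ann U\ni x\}$. A \emph{labelling at $x$} by a finite preorder $F$ is a p-morphism $\pi:(\cU,\ann)\to F$ such that for each $w\in F$ there is a formula $\phi_w$ with $(x,U)\models\phi_w$ iff $\pi(U)=w$, for all $U\in\cU$. On the effort reading, replace $\ann$ by $\supseteq$.
\end{definition}

\begin{lemma}\label{labelling}
If $\pi$ is a labelling at $x$ by $F$, then every schema refutable at $\pi(U_0)$ in $F$ has an instance that is false at $(x,U_0)$.
\end{lemma}

\begin{proof}
Given a refuting valuation on $F$, replace each variable by the disjunction of the $\phi_w$ for the points $w$ at which it is true. By induction, the instance of each subformula holds at $(x,U)$ iff that subformula holds at $\pi(U)$.
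\end{proof}

\begin{lemma}\label{transfer}
Let $O\subseteq X$ be open and let $f:O\to Y$ be a continuous open surjection. Given a topo-model on $Y$ with $Dom(\theta)=Y$, define one on $X$ by taking the preimages of the cells and of the valuation.
\begin{enumerate}
\item $(y,f^{-1}[U])\models\phi$ iff $(f(y),U)\models\phi$, for all open $U\subseteq Y$ and $y\in f^{-1}[U]$.
\item If $Y$ is discrete, then on the effort reading $(y,W)\models\phi$ iff $(f(y),f[W])\models\phi$, for all open $W\subseteq O$ and $y\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Taking preimages commutes with interior, and $f$ maps $f^{-1}[C\cap U]$ onto $C\cap U$ for each cell $C$. This gives the claim for $\Box$-free formulas by induction. So the $\ann$-successors of $f^{-1}[U]$ are the preimages of the $\ann$-successors of $U$, and a second induction covers all formulas.

(2) We use induction on $\phi$. For $K_i$, note that $f$ maps $W\cap f^{-1}[C]$ onto $f[W]\cap C$. For $\intr$ and announcements, the induction hypothesis gives $\br\psi^W=W\cap f^{-1}[\br\psi^{f[W]}]$, an open set with image $\br\psi^{f[W]}$. For $\Box$, the images of the open sets $W'$ with $y\in W'\subseteq W$ are exactly the subsets of $f[W]$ that contain $f(y)$.
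\end{proof}

\subsection{Completeness of $\Sm$}

\begin{proposition}\label{wide}
If $X$ is wide, then $\Lambda(X)\subseteq\Sm$ and $\Lambda^e(X)\subseteq\Sm$.
\end{proposition}

\begin{proof}
Some open subset of $X$ maps continuously and openly onto a countably infinite discrete space $Y$. By Lemmas \ref{frames}, \ref{labelling} and \ref{transfer}, it suffices to give, for each $k$, a model on $Y$ and a labelling by $F_k^+$ that sends $Y$ to the root cluster. The same model will serve for both readings.

Let $Y$ consist of a point $x$, points $y_\nu$ for $\nu\in k^{\leq k}$, and points $(n,\mathit{in})$, $(n,\mathit{mid})$, $(n,\mathit{out})$ for $n\in\N$. The three points with the same $n$ form a $b$-cell. One $a$-cell consists of $x$, all $y_\nu$ and all $(n,\mathit{mid})$. Each pair $\{(n,\mathit{out}),(n+1,\mathit{in})\}$ is an $a$-cell. All other cells are singletons. Variables $\mathit{in}$, $\mathit{mid}$ and $\mathit{out}$ are true at the points of the corresponding kind. For $1\leq j\leq k$, a variable $d_j$ is true at the points $(n,\mathit{mid})$ with $n\equiv j\pmod k$. Each point also has a variable that is true only there. So on both readings we can delete any finite set not containing $x$, and we can pass to $\{x\}$.

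Consider
\[
\iota=\M_a\mathit{mid}\wedge K_a\bigl(\mathit{mid}\to\M_b(\mathit{out}\wedge\M_a(\mathit{in}\wedge\M_b\mathit{mid}))\bigr).
\]
If $(x,U)\models\iota$, then $U$ contains all three points with index $n$ for all large $n$, so $U$ is cofinite. If $U\ni x$ is cofinite, deleting finitely many points $(n,\mathit{mid})$ makes $\iota$ true. Hence $(x,U)\models\Dia\iota$ iff $U$ is cofinite.

Let $j(U)$ be the least $j$ with $(x,U)\models\M_a(d_j\wedge\neg\M_b\mathit{in})$, or $k$ if there is none. From a cofinite $U$ we can reach any value $j$: take a large $n\equiv j\pmod k$, and delete $(n,\mathit{in})$ and all $(m,\mathit{mid})$ with $m<n$.

Let $S(U)$ consist of the empty sequence and all $\nu$ with $y_\nu\notin U$. Put $\pi(U)=(\max S(U),j(U))$ if $U$ is cofinite and $S(U)$ is a chain, and $\pi(U)=\infty$ otherwise. This map is monotone and its fibres are definable. From $(\nu,j)$ we reach any $(\nu',j')$ with $\nu\sqsubseteq\nu'$ by deleting $y_{\nu'}$ and then adjusting $j(U)$. We reach $\infty$ by passing to $\{x\}$. So $\pi$ is a labelling.
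\end{proof}

With Propositions \ref{effort} and \ref{tame}, this proves items 2 and 3 of Theorem \ref{main}.

\subsection{Completeness of $\Sf$}

The preceding model can be destroyed by one announcement, and the label $\infty$ absorbs that case. For $\Sf$ there is no such label, so every announcement has to count as a legitimate move in $F_k$.

The plan is as follows. For each number $\ell$ there will be a family of states that, as in Section \ref{example}, can be either excluded or made impossible to exclude. If $L$ is the set of numbers whose families can no longer be excluded, and $A$ is the set of those not yet excluded, then the densities of $L$ and $A$ bound an interval that shrinks under announcements. We first map intervals onto trees. We then build a transitive frame in which variable-free formulas test prescribed properties of $L$. Finally we show that announcements can evaluate these formulas.

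\subsubsection*{Intervals and tests}

Let $E=\mathbb Q\cap[0,1]$. An \emph{interval} is a set $[\alpha,\beta]\cap E$ with $\alpha\leq\beta$ in $E$.

\begin{lemma}\label{colour}
For each $k\geq2$ there are a map $c_k$ from $E$ to the leaves of $k^{\leq k}$ and a p-morphism $\nu_k$ from the intervals, ordered by $\supseteq$, to $k^{\leq k}$, such that $\nu_k(E)$ is the empty sequence and, for every interval $J$, the image $c_k[J]$ is the set of leaves extending $\nu_k(J)$.
\end{lemma}

\begin{proof}
The lexicographic power $E^k$ is a countable dense linear order with both endpoints. By Cantor's theorem we may replace $E$ by $E^k$. Choose $\gamma:E\to\{1,\dots,k\}$ with all fibres dense, and let $c_k$ apply $\gamma$ to each coordinate. If the longest common prefix of the endpoints $\alpha\le\beta$ of $J$ is $(\xi_1,\dots,\xi_m)$, put $\nu_k(J)=(\gamma(\xi_1),\dots,\gamma(\xi_m))$.

All points of $J$ have this prefix. So $\nu_k$ is monotone, and every member of $c_k[J]$ extends $\nu_k(J)$. Let $\nu'$ be a proper extension of $\nu_k(J)$, of length $m'$. Choose $\xi_{m+1},\dots,\xi_{m'}$ with the colours prescribed by $\nu'$ and with $\alpha_{m+1}<\xi_{m+1}<\beta_{m+1}$. The sequences with prefix $(\xi_1,\dots,\xi_{m'})$ form an interval $J'\subseteq J$ with $\nu_k(J')=\nu'$. So $\nu_k$ is a p-morphism. When $\nu'$ is a leaf, this also shows $\nu'\in c_k[J]$.
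\end{proof}

Let $\cB$ be the countable Boolean algebra of periodic subsets of $\N$, and let $\mu(B)\in E$ be the density of $B\in\cB$. By passing to a multiple of the period we see that
\begin{equation}\label{density}
\{\mu(B)\mid B\in\cB,\ L\subseteq B\subseteq A\}=[\mu(L),\mu(A)]\cap E\qquad\text{for all }L\subseteq A\text{ in }\cB.
\end{equation}
Let $\cS_1,\cS_2,\dots$ list the sets $\{B\in\cB\mid c_k(\mu(B))=\sigma\}$, for all $k\geq2$ and all leaves $\sigma$ of $k^{\leq k}$.

\begin{definition}
The countable transitive frame $G$, with relation $R$, is given by the following table. Here $m,\ell\in\N$, $r\geq1$ and $B\in\cS_r$.
\begin{center}
\begin{tabular}{l|l}
point & its successors\\ \hline
$g_0$ & all points other than $g_0$\\
$w_m$ & $w_0,\dots,w_{m-1}$\\
$u_\ell$ & $u_\ell$\\
$v_\ell$ & none\\
$z_\ell$ & $z_\ell$ and $v_\ell$\\
$z$ & $z$ and $w_0$\\
$\tau_{r,B}$ & $z$;\quad $w_0,\dots,w_r$;\quad $u_\ell$ for $\ell\notin B$;\quad $z_\ell$ and $v_\ell$ for $\ell\in B$
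\end{tabular}
\end{center}
The points $u_\ell$ and $v_\ell$ have \emph{index} $\ell$. The other points, including the $z_\ell$, have no index. For $L\in\cB$, the frame $G_L$ is obtained by deleting the points that have an index outside $L$.
\end{definition}

A \emph{test} is a formula built from $\top$ with Boolean connectives and a diamond $\bd$, which is interpreted by $R$. We use the tests
\[
\rho_m=\bd^m\top\wedge\neg\bd^{m+1}\top,\qquad
\kappa=\bd\top\wedge\neg\bd\rho_0,\qquad
\beta_r=\bd\rho_r\wedge\neg\bd\rho_{r+1}\wedge\neg\rho_{r+1}\wedge\neg\bd\kappa .
\]

\begin{lemma}\label{lookup}
Let $L\in\cB$. For $m\geq1$, the test $\rho_m$ holds in $G_L$ exactly at $w_m$. For $r\geq1$, we have $G_L,g_0\models\bd\beta_r$ iff $L\in\cS_r$.
\end{lemma}

\begin{proof}
Every point of $G_L$ other than the $w_m$ and the $v_\ell$ has a reflexive successor in $G_L$, and so satisfies no $\rho_m$. This gives the first claim, and shows that $\rho_0$ holds exactly at $w_0$ and the remaining $v_\ell$. So the first three conjuncts of $\beta_r$ hold together exactly at the points $\tau_{r,B}$.

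The test $\kappa$ holds exactly at the $u_\ell$ with $\ell\in L$ and at the $z_\ell$ with $\ell\notin L$. So $\tau_{r,B}$ satisfies $\bd\kappa$ iff $B\neq L$. Hence $\beta_r$ holds at some successor of $g_0$ iff $L\in\cS_r$.
\end{proof}

\subsubsection*{The model}

A \emph{path} is a sequence $s=(g_0,j_1,g_1,\dots,j_m,g_m)$ with $m\geq0$, $j_1,\dots,j_m\in\N$ and $g_0Rg_1R\cdots Rg_m$. Its last point is $\bar s$, and its index is that of $\bar s$, if any. Put $\varepsilon=(g_0)$.

We give the set of paths the Hausdorff topology generated by the cones $\{t\mid s\sqsubseteq t\}$ and their complements. A \emph{basic neighbourhood} of $s$ is the cone of $s$ minus the cones of finitely many of its children. These sets form a neighbourhood base at $s$. If $\bar sRg$, the children $(s,j,g)$ converge to $s$ as $j\to\infty$. A property holds \emph{near $s$} if it holds throughout $N\setminus\{s\}$ for some basic neighbourhood $N$ of $s$. Since $N\setminus\{s\}$ is open, the property then also holds near each of its members. This topology is only a tool, and is not the topology of the model.

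\begin{definition}
The space $Y$ is the disjoint union of finite sets $C_s$, one for each path $s$. The set $C_s$ contains a \emph{head} $h_s$ and a \emph{foot} $f_s$. It also contains a \emph{name} $n_s$ if $s\neq\varepsilon$, and a \emph{marker} $m_s$ if $s$ has an index. A subset of $Y$ is open iff it contains $f_s$ whenever it contains $h_s$.

The $b$-cells are the sets $C_s$. Every other agent has the single cell $Y$. We use distinct variables $p$, $q_s$, $e_s$ and $d_B$, for paths $s$ and $B\in\cB$:
\begin{itemize}
\item $p$ is true exactly at the heads;
\item $q_s$ is true exactly at the heads $h_t$ with $s\sqsubseteq t$;
\item $e_s$ is true exactly at $n_s$, and $e_\varepsilon$ is true nowhere;
\item $d_B$ is true exactly at the markers of paths with index in $B$.
\end{itemize}
Other variables are false everywhere. The distinguished point is $x=h_\varepsilon$.
\end{definition}

For each basic neighbourhood $N$ there is a Boolean combination $q_N$ of the variables $q_s$ that is true exactly at the heads $h_t$ with $t\in N$. A path $s$ is \emph{bare} in a domain $U$ if $U\cap C_s=\{h_s,f_s\}$, and \emph{plain} in $U$ if $s\ne\varepsilon$ and $U\cap C_s=\{h_s,f_s,n_s\}$. The path $\varepsilon$ is bare in every domain containing $x$.

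\begin{lemma}\label{near}
Let $U\ann U'$ and let $s$ be a path. There are a basic neighbourhood $N$ of $s$ and a finite partition of $\N$ into periodic sets such that the following hold for all $t,t'\in N\setminus\{s\}$.
\begin{enumerate}
\item If $n_t\in U$ and $h_t\in U'$, then $f_t,n_t\in U'$.
\item If $t$ and $t'$ are plain in $U$, then $h_t\in U'$ iff $h_{t'}\in U'$.
\item If $s$ is bare in $U$, $h_s\in U'$ and $t$ is plain in $U$, then $t$ is plain in $U'$.
\item If $C_t,C_{t'}\subseteq U$ and $t,t'$ have indices in the same block, then $h_t\in U'$ iff $h_{t'}\in U'$, and $m_t\in U'$ iff $m_{t'}\in U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U'=\br{\intr(\psi)}^U$, where $\psi$ contains neither $\Box$ nor announcement operators. Let $Q$ consist of $p$ and the variables of $\psi$. Let $\mathit{val}(y)$ be the set of variables in $Q$ that are true at $y$. The \emph{type} of $y\in U\cap C_t$ is the pair $(\mathit{val}(y),\Sigma)$, where $\Sigma=\{\mathit{val}(y')\mid y'\in U\cap C_t\}$.

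By induction, points of the same type satisfy the same subformulas of $\intr(\psi)$ in $U$. For $K_b$, the set $\Sigma$ determines the types occurring in the cell. For $i\neq b$, a formula $K_i\chi$ has constant value on $U$. If $y$ is not a head, then $\intr(\chi)$ holds at $y$ iff $\chi$ does. If $y$ is a head, which its type records, then $\intr(\chi)$ holds at $y$ iff $\chi$ holds at $y$ and at its foot, and the foot has type $(\emptyset,\Sigma)$. So membership in $U'$ depends only on the type.

As $Q$ is finite, we can choose $N$ such that $\mathit{val}(h_t)=\mathit{val}(h_s)$ and $\mathit{val}(n_t)=\emptyset=\mathit{val}(f_t)$ for all $t\in N\setminus\{s\}$. Take the partition generated by the sets $B$ with $d_B\in Q$. In (1), $f_t\in U'$ because $U'$ is open, and $n_t$ has the same type as $f_t$. In (2) and (4), the corresponding points have the same type. In (3), $h_t$ has the same type as $h_s$, and (1) applies.
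\end{proof}

\subsubsection*{Evaluating tests}

We define
\[
\free=p\wedge\Dia\Box K_a\M_bp,\qquad\qquad
\mathsf D\phi=\Dia\Box\bigl(\neg\free\wedge\M_a(\free\wedge\phi)\bigr).
\]
For a test $\alpha$, let $\alpha^*$ be the result of replacing each $\bd$ by $\mathsf D$. The role of $\free$ is to ensure that the witness of $\M_a$ differs from the point of evaluation.

\begin{lemma}\label{free}
Let $h_s\in U$.
\begin{enumerate}
\item If $n_s\in U$, then $(h_s,U)\models\free$.
\item If $s$ is bare in $U$ and is a limit of paths that are plain in $U$, then $(h_s,U)\models\neg\free$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Announcing $\M_be_s$ leaves $U\cap C_s$. Every subdomain of this set that contains $h_s$ satisfies $K_a\M_bp$.

(2) Let $U\ann U'\ni h_s$. By Lemma \ref{near}.3, some proper extension $t$ of $s$ is plain in $U'$. Announcing $\neg q_t$ in $U'$ keeps $h_s$ and $f_t$ and removes $h_t$, so it makes $K_a\M_bp$ false. Hence $(h_s,U')\not\models\Box K_a\M_bp$.
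\end{proof}

Let $L\in\cB$. A path $t$ is \emph{$L$-correct} in $U$ if either $\bar t\in G_L$ and $t$ is plain in $U$, or $\bar t\notin G_L$ and $h_t\notin U$.

\begin{lemma}[Truth Lemma]\label{truth}
Suppose that $h_s\in U$, that $\bar s\in G_L$, and that the paths near $s$ are $L$-correct in $U$. Then for every test $\alpha$,
\[
(h_s,U)\models\alpha^*\quad\text{iff}\quad G_L,\bar s\models\alpha .
\]
\end{lemma}

\begin{proof}
We use induction on $\alpha$, for all $s$ and $U$ simultaneously. Only the case $\alpha=\bd\beta$ needs an argument.

($\Leftarrow$) Let $\bar sRg$ with $g\in G_L$ and $G_L,g\models\beta$. Announce $\neg e_s\wedge\neg d_{\N}$, which removes the name of $s$ and all markers. In the resulting domain $U_1$, the path $s$ is bare and the paths near $s$ are still $L$-correct.

Let $U_1\ann U_2\ni h_s$ be arbitrary. Then $s$ is bare in $U_2$, and by Lemma \ref{near}.3 the paths near $s$ are $L$-correct in $U_2$. So for all large $j$, the path $t=(s,j,g)$ is plain in $U_2$, and the paths near $t$ are $L$-correct in $U_2$. By Lemma \ref{free}.1 and the induction hypothesis, $(h_t,U_2)\models\free\wedge\beta^*$. By Lemma \ref{free}.2, $(h_s,U_2)\models\neg\free$. Thus $U_1$ witnesses $\mathsf D\beta^*$.

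($\Rightarrow$) Let $U\ann U_1\ni h_s$ with $(h_s,U_1)\models\Box(\neg\free\wedge\M_a(\free\wedge\beta^*))$. By the hypothesis and items 1 and 2 of Lemma \ref{near}, there is a basic neighbourhood $N$ of $s$ such that either
\begin{itemize}
\item[(i)] $U_1$ contains no head $h_t$ with $t\in N\setminus\{s\}$, or
\item[(ii)] all paths in $N\setminus\{s\}$ are $L$-correct in $U_1$.
\end{itemize}
Announce $\M_bq_N$ in $U_1$. The result $U_2$ is the union of the sets $U_1\cap C_t$ with $t\in N$ and $h_t\in U_1$, so it contains $h_s$. By the choice of $U_1$, some head $h_t$ satisfies $\free\wedge\beta^*$ in $U_2$, while $h_s$ satisfies $\neg\free$. So $t\in N\setminus\{s\}$, which excludes (i).

By (ii), all paths in $N\setminus\{s\}$ are $L$-correct in $U_2$ as well. In particular $\bar t\in G_L$, and the induction hypothesis applies to $t$ and $U_2$. It gives $G_L,\bar t\models\beta$. Since $t$ properly extends $s$ and $R$ is transitive, $\bar sR\bar t$.
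\end{proof}

\subsubsection*{The labelling}

Let $\cU=\{U\mid Y\ann U\ni x\}$.

\begin{definition}
Let $L\subseteq A$ in $\cB$. A domain $U\ni x$ has \emph{position} $(L,A)$ if the following hold for the paths $t$ near $\varepsilon$:
\begin{itemize}
\item if $t$ has no index, or has index in $L$, then $t$ is plain in $U$;
\item if $t$ has index in $A\setminus L$, then $C_t\subseteq U$;
\item if $t$ has index outside $A$, then $h_t\notin U$.
\end{itemize}
\end{definition}

Every index occurs in every neighbourhood of $\varepsilon$, so a domain has at most one position. The position of $Y$ is $(\emptyset,\N)$.

\begin{lemma}\label{moves}
Let $U$ have position $(L,A)$. Every $U'$ with $U\ann U'\ni x$ has a position. The positions of these domains are exactly the pairs $(L',A')$ of periodic sets with $L\subseteq L'\subseteq A'\subseteq A$. In particular, every member of $\cU$ has a position.
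\end{lemma}

\begin{proof}
Apply Lemma \ref{near} with $s=\varepsilon$, and consider the paths near $\varepsilon$. Plain paths remain plain by item 3, and missing heads remain missing. By item 1, a path with index in $A\setminus L$ either loses its head, or loses just its marker, or loses nothing. By item 4, these cases divide $A\setminus L$ into three periodic sets. Remove the first from $A$ to get $A'$, and add the second to $L$ to get $L'$.

Conversely, announcing $\neg\M_bd_{A\setminus A'}\wedge\neg d_{L'}$ keeps $x$ and leads to position $(L',A')$.
\end{proof}

\begin{lemma}\label{reading}
If $U$ has position $(L,A)$ and $\beta$ is a test, then $(x,U)\models\mathsf D\beta^*$ iff $G_B,g_0\models\bd\beta$ for some $B\in\cB$ with $L\subseteq B\subseteq A$.
\end{lemma}

\begin{proof}
In a domain with position $(B,B)$, the paths near $\varepsilon$ are $B$-correct. By Lemma \ref{truth}, $\mathsf D\beta^*$ holds there at $x$ iff $G_B,g_0\models\bd\beta$.

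($\Leftarrow$) By Lemma \ref{moves} we can pass from $U$ to a domain with position $(B,B)$, where $\mathsf D\beta^*$ holds at $x$. This formula begins with $\Dia$, so by transitivity it holds at $(x,U)$.

($\Rightarrow$) Write $\mathsf D\beta^*=\Dia\Box\chi$, and let $U\ann U_1\ni x$ with $(x,U_1)\models\Box\chi$. By Lemma \ref{moves} there is $U_2$ with $U_1\ann U_2\ni x$ and with position $(B,B)$, for some $B$ between $L$ and $A$. Then $\Box\chi$, and hence $\mathsf D\beta^*$, holds at $(x,U_2)$.
\end{proof}

Positions change irreversibly. To move within the clusters of $F_k$ we also need a quantity that can always be reset. For $j\geq1$ put
\[
\delta_j=\M_a(p\wedge\neg\free\wedge\rho_j^*).
\]

\begin{lemma}\label{dial}
Let $U\in\cU$ and $j\geq1$. There is $U'$ with $U\ann U'\ni x$ and with the same position as $U$ such that, for all $m\geq1$, we have $(x,U')\models\delta_m$ iff $m=j$.
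\end{lemma}

\begin{proof}
Let $N$ be a basic neighbourhood of $\varepsilon$ that witnesses the position $(L,A)$ of $U$. Choose a path $s=(g_0,j_1,w_j)$ in $N$. All extensions of $s$ lie in $N$ and have no index, so they are plain in $U$. Let $U'$ be obtained by announcing $\M_bq_N\wedge\neg e_s$. It contains $x$ and has position $(L,A)$. We examine its heads.

Every head in $U'$ other than $x$ and $h_s$ still has its name, and so satisfies $\free$.

The path $s$ is bare in $U'$, and its proper extensions are plain. Since $j\geq1$, it is a limit of these extensions. So $h_s$ satisfies $\neg\free$ by Lemma \ref{free}.2. By Lemmas \ref{truth} and \ref{lookup}, it satisfies $\rho_m^*$ iff $m=j$.

Finally, $G_L,g_0\models\bd^{m+1}\top$. So $x$ satisfies $(\bd^{m+1}\top)^*$ by Lemma \ref{reading}, and does not satisfy $\rho_m^*$.
\end{proof}

\begin{theorem}\label{onemodel}
A schema is a theorem of $\Sf$ iff all its instances are true at $(x,Y)$.
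\end{theorem}

\begin{proof}
Instances of theorems of $\Sf$ are valid. For the converse, by Lemmas \ref{frames} and \ref{labelling} it suffices to give, for each $k\geq2$, a labelling at $x$ by $F_k$ that sends $Y$ to the root cluster.

If $U\in\cU$ has position $(L,A)$, put $J(U)=[\mu(L),\mu(A)]\cap E$. Let $j(U)$ be the least $j\in\{1,\dots,k\}$ with $(x,U)\models\delta_j$, or $k$ if there is none. Define
\[
\pi(U)=\bigl(\nu_k(J(U)),\,j(U)\bigr).
\]
Since $J(Y)=E$, the point $\pi(Y)$ is in the root cluster.

By Lemma \ref{moves} and (\ref{density}), the intervals $J(U')$ with $U\ann U'\ni x$ are exactly the subintervals of $J(U)$. By Lemma \ref{colour}, $\pi$ is therefore monotone, and its first coordinate can be moved to any extension. By Lemma \ref{dial}, the second coordinate can then be given any value without changing the first. So $\pi$ is a p-morphism.

It remains to define the fibres. Let $\sigma$ be a leaf, and choose $r$ with $\cS_r=\{B\in\cB\mid c_k(\mu(B))=\sigma\}$. If $U$ has position $(L,A)$, then
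\[
\begin{array}{llll}
(x,U)\models\mathsf D\beta_r^*
&\text{iff}&\text{some $B\in\cS_r$ satisfies $L\subseteq B\subseteq A$}&\text{(Lemmas \ref{reading} and \ref{lookup})}\\
&\text{iff}&\sigma\in c_k[J(U)]&\text{(by (\ref{density}))}\\
&\text{iff}&\nu_k(J(U))\sqsubseteq\sigma&\text{(Lemma \ref{colour}).}
\end{array}
\]
Since $k\geq2$, a node of $k^{\leq k}$ is determined by the leaves that extend it. So each fibre of $\pi$ is defined by a Boolean combination of finitely many formulas $\mathsf D\beta_r^*$ and $\delta_1,\dots,\delta_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, item 1]
Let $Z\subseteq X$ be nowhere dense and meet each of the pairwise disjoint open sets $O_0,O_1,\dots$. We may assume that $Z$ is closed. The space $Y$ is the topological sum of countably infinitely many pieces, each of which is a single point or a pair $\{h_s,f_s\}$. Map $O_n$ onto the $n$th piece. If this piece is a pair, send $O_n\cap Z$ to the head and $O_n\setminus Z$ to the foot.

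The set $O_n\setminus Z$ is open and dense in $O_n$. So we obtain a continuous open surjection $\bigcup_nO_n\to Y$. By Theorem \ref{onemodel} and Lemma \ref{transfer}.1, every schema outside $\Sf$ has an instance that fails in a topo-model on $X$.
\end{proof}

\section{Comparison to other work}\label{sec.other}

The validity of (CR) and (M) for arbitrary announcements on $S5$ Kripke models is stated in \cite{apal}. The proof of (CR) was later corrected; see \cite[Section 3.2]{tba}. The same two principles are proved for positive announcements in \cite{positive}. These results say that certain laws hold, and leave open whether there are others. Kripke models are the topo-models on discrete spaces, so Proposition \ref{tame} extends the result for arbitrary announcements to all tame spaces, and Theorem \ref{main} shows that it extends no further. Proposition \ref{wide} shows that there are no other laws in the Kripke case.

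Kuijer has refuted (CR) on Kripke models whose accessibility relation is not an equivalence \cite[Example 4]{tba}. In his example, as in ours, an announcement makes distinguishable states indistinguishable. Here all knowledge operators are $S5$, the axiom (M) fails too, and so does every schema outside $\Sf$. The failure needs very little: in the model of Theorem \ref{onemodel}, only one agent has more than one cell, and every point has a neighbourhood with at most two elements. By the single-agent equivalence of \cite{bov}, the second agent cannot be dispensed with. Van Ditmarsch, Knight and \"Ozg\"un \cite{dko} ask for a model that separates effort from announcement. Theorem \ref{main} shows that with several agents the two differ already in their unimodal laws.

The method of bounding a modal logic by definable labellings of finite frames is due to Hamkins and L\"owe \cite{hl}, and the proof of Proposition \ref{wide} follows their use of buttons and switches. The method has recently been applied to abstraction refinement \cite{pz}. Hamkins \cite{hamkins} obtains exactly $\Sf$ for extensions of models of arithmetic by labelling trees of clusters, and we follow that outline. There the labels are provided by arithmetic, whereas here they must be built from announcements and must withstand all further announcements. Our construction also uses three familiar ideas: coding by variable-free formulas on transitive frames \cite{cr}, representing such frames by limit points in a countable space \cite{lb}, and mapping orders of intervals onto finite frames \cite{ss}.

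\section{Conclusions}\label{sec.concl}

For at least two agents and infinitely many variables, the laws of topological arbitrary announcement are exactly those of $\Sf$. On any given space, (CR) and (M) stand or fall together, and when they fall no law beyond $\Sf$ remains. Effort satisfies both on every space.

Some questions are left open. By Lemma \ref{generic}, each instance of (CR) and (M) can fail only on a nowhere dense set, so $\neg\intr(\neg\intr(\Box\Dia\phi\leftrightarrow\Dia\Box\phi))$ is always valid. It would be interesting to axiomatize all laws that involve both $\intr$ and $\Box$. Our counterexamples use infinitely many variables, and we do not know the laws for a fixed finite set of variables. Finally, for spaces that are not wide, such as finite spaces, we have shown that the laws include $\Sm$ but have not determined them.

\end{document}
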